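# Products of Finitely Well-Positioned Sets

Claude

*Autonomous unpublished manuscript*

The plastering dimension of a finitely well-positioned set is the least number of well-positioned sets that cover it, minus one. We show that an integer-valued set function vanishing at the empty set gives the plastering dimensions of the partial products of some finite family of such sets if and only if it is monotone and subadditive. For nontrivial symmetric cones, the same holds with strict monotonicity. Moreover, for each $d\geq 1$, every infinite dimensional Banach space contains a closed symmetric cone whose $n$-th power has plastering dimension $n+d-1$ for all $n\geq 1$, the least value possible for a cone of plastering dimension $d$.

Keywords: Finitely well-positioned sets, plastering property, Cartesian products, subadditive set functions

Mathematics Subject Classification: 46B20, 52A30, 52A35

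## 1. Introduction

Existence theorems for noncoercive problems need some control of unbounded sets at infinity. Krasnoselskii's plastering property [5] and the well-positioned sets of Adly, Ernst and Théra [1] provide it through a single functional: a subset $C$ of a normed space $V$ is *well-positioned* when $\langle x^*,x-x_0\rangle\geq\|x-x_0\|$ on $C$ for some $x_0\in V$ and $x^*\in V^*$. Marinacci and Montrucchio [7], [8] showed that much of the theory extends to *finitely well-positioned* sets, those covered by finitely many well-positioned ones.

The number of pieces carries geometric information. By [8, Corollary 3.19], a subspace of dimension $k$ needs exactly $k+1$ cones that allow plastering. This suggests the following notion.

**Definition 1.1.** The plastering dimension $\operatorname{pd}C$ of a nonempty finitely well-positioned set $C$ is the least $k$ such that $k+1$ well-positioned sets cover $C$.

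In this paper we ask how many pieces a Cartesian product needs. Products arise whenever several sets are treated together, as in the study of algebraic differences in [8, Proposition 7.7]. Given a finite family $(C_i)_{i\in I}$ of nonempty finitely well-positioned sets, put $C_S=\prod_{i\in S}C_i$. The *profile* of the family is the set function
$$f(S)=\operatorname{pd}C_S\quad(\emptyset\neq S\subseteq I),\qquad f(\emptyset)=0.$$

For closed convex sets in reflexive spaces, the structure theorem [8, Proposition 5.2] implies that profiles are additive. Topological dimension suggests that little should be lost without convexity. That dimension has a similar description, through unions of $k+1$ zero dimensional sets, and a compact metric space $X$ of finite dimension $d\geq1$ always satisfies $\dim X^n\in\{nd,\,nd-n+1\}$ (see [4]).

Plastering dimension behaves very differently. We prove that profiles obey no laws besides monotonicity and subadditivity. For nontrivial symmetric cones, the only further law is that monotonicity is strict. For instance, there is a closed symmetric cone $C$ in a Euclidean space with
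$$\operatorname{pd}C=100,\qquad \operatorname{pd}C^2=101,\qquad \operatorname{pd}C^3=201.$$

We know of no earlier study of this product problem. Our sets must meet every subspace of a given codimension while avoiding prescribed linear relations. The closest constructions come from geometric measure theory. Balka, Elekes, Kiss, Nagy and Poór [2] found compact sets with large projections and nowhere dense sumset. Máthé [9] constructed sets of large Hausdorff dimension that avoid polynomial configurations. His devices of keeping only a neighborhood of a fine net, and of testing dependence in a projection, reappear in Lemma 6.4. The additional difficulty here is to obtain exact values for all partial products at once.

Two further ingredients have earlier sources. Describing the degenerations of a subspace by a polyhedral subdivision is standard in tropical geometry (see Speyer [10]). The dimension count in Lemma 6.3 is related to Li's formula [6] for the image of a linear space in a product of projective spaces. We prove the versions that we need.

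Section 3 gives the elementary bounds, including the estimate $n+d-1$ for products of $n$ cones of plastering dimension $d\geq 1$. Section 4 proves a compactness theorem for subspaces, in which subadditivity enters through Sperner's lemma. Sections 5 and 6 characterize the profiles of arbitrary sets (Theorem 5.1) and of nontrivial symmetric cones (Theorem 6.1). Section 7 treats powers, and constructs in any infinite dimensional Banach space a single cone that attains the value $n+d-1$ for all $n$.

## 2. Notation and Preliminaries

Spaces are real, and sets whose plastering dimension is taken are nonempty. We write $S_V$ for the unit sphere of $V$ and $|\cdot|$ for Euclidean norms. Products carry the maximum norm unless we say otherwise.

A *cone* is a set $C$ with $tC\subseteq C$ for all $t\geq0$. It need not be convex. It is *symmetric* if $C=-C$ and *nontrivial* if $C\neq\{0\}$. The asymptotic cone $C_\infty$ consists of the weak limits of sequences $x_k/t_k$, with $x_k\in C$ and $t_k\to\infty$. A set is *$r$-blocking* if it has a nonzero point in every closed subspace of codimension at most $r$.

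Throughout, $I$ is a nonempty finite set, and a *set function* is a map $f:2^I\to\{0,1,2,\dots\}$ with $f(\emptyset)=0$. It is

(i) *monotone* if $f(S)\leq f(T)$ whenever $S\subseteq T$;

(ii) *strictly monotone* if $f(S)<f(T)$ whenever $S\subsetneq T$;

(iii) *subadditive* if $f(S\cup T)\leq f(S)+f(T)$ whenever $S\cap T=\emptyset$.

We will use two known results. The first collects Propositions 3.1(iii) and 5.2 and Corollary 3.19 of [8].

**Proposition 2.1.**

(i) *A set $C$ is well-positioned if and only if $\langle x^*,x\rangle\geq\|x\|-\mu$ on $C$ for some $x^*\in V^*$ and $\mu\in\mathbb R$.*

(ii) *A closed convex finitely well-positioned subset of a reflexive space splits as $C=L_C\oplus C_1$, where the lineality space $L_C$ is finite dimensional and $C_1$ is a well-positioned subset of a closed complement of $L_C$.*

The second is a form of the colorful Carathéodory theorem of Bárány [3].

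**Theorem 2.2.** *Let $Y_1,\dots,Y_n\subseteq\mathbb R^n$ satisfy $0\in\operatorname{co}Y_i$ for each $i$, and let $e\in\mathbb R^n$. Then $0\in\operatorname{co}\{e,y_1,\dots,y_n\}$ for some $y_i\in Y_i$.*

Finally, let $X$ be a finite subset of a Euclidean space and $h:X\to\mathbb R$. A *cell* of $h$ is the set of maximizers on $X$ of $h-u$, for some affine function $u$. The convex hulls of the cells form a polyhedral subdivision of $\operatorname{co}X$, whose face relation is inclusion of cells. This is the regular subdivision induced by $h$ (see [11, Lecture 5]).

## 3. General Results

We first express plastering dimension by a single inequality.

**Proposition 3.1.** *A set $C\subseteq V$ is covered by $k+1$ well-positioned sets if and only if there are $x^*\in V^*$, $\mu\in\mathbb R$ and a continuous linear map $\Lambda:V\to\mathbb R^k$ such that*
$$\|x\|\leq\langle x^*,x\rangle+|\Lambda x|+\mu\qquad\text{for all }x\in C.\tag{1}$$

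**Proof.** By Proposition 2.1(i), such a covering exists if and only if $\|x\|\leq\max_{0\leq i\leq k}\langle x_i^*,x\rangle+\mu$ on $C$ for suitable $x_i^*$ and $\mu$. Given these functionals, take $x^*=x_0^*$ and $\Lambda=(x_i^*-x_0^*)_{i=1}^k$.

Conversely, let $u_0,\dots,u_k$ be the vertices of a simplex containing the unit ball of $\mathbb R^k$. Then $|y|\leq\max_i\langle u_i,y\rangle$, so we can take $x_i^*=x^*+\Lambda^*u_i$. □

In particular, $\operatorname{pd}C$ is invariant under isomorphisms and, by the Hahn-Banach Theorem, under enlargement of the ambient space. Hence the finite dimensional examples below can be placed in any infinite dimensional normed space.

**Corollary 3.2.**

(i) *If $C$ is finitely well-positioned and $C_\infty$ contains a symmetric $r$-blocking cone, then $\operatorname{pd}C\geq r+1$.*

(ii) *Let $C$ be a cone with $C\cap S_V$ compact. If a continuous linear map $V\to\mathbb R^k$ has no zero in $C\setminus\{0\}$, then $C$ is finitely well-positioned and $\operatorname{pd}C\leq k$.*

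**Proof.** (i) Inequality (1) passes to $C_\infty$ with $\mu=0$. If $k\leq r$, there is $z\neq0$ with $\pm z\in C_\infty\cap\ker\Lambda$. Then $\|z\|\leq\pm\langle x^*,z\rangle$, which is impossible.

(ii) By compactness, a multiple of the map satisfies (1) with $x^*=0$ and $\mu=0$. □

The next result gives the necessary conditions on profiles.

**Proposition 3.3.** *Let $C$ and $D$ be finitely well-positioned. Then so is $C\times D$, and:*

(i) $\max\{\operatorname{pd}C,\operatorname{pd}D\}\leq\operatorname{pd}(C\times D)\leq\operatorname{pd}C+\operatorname{pd}D$;

(ii) *$\operatorname{pd}(C\times D)\geq\operatorname{pd}C+1$ if $D$ contains a line through the origin;*

(iii) *$\operatorname{pd}(C\times D)=\operatorname{pd}C+\operatorname{pd}D$ if $C$ and $D$ are closed convex subsets of reflexive spaces.*

**Proof.** (i) For the upper bound, add the inequalities (1) for $C$ and $D$. For the lower bound, fix one variable in the inequality for $C\times D$.

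(ii) Let $k=\operatorname{pd}(C\times D)$. Restricting (1) to the product of $C$ with the line gives
$$\max\{\|x\|,|t|\}\leq\langle x^*,x\rangle+ct+|\Lambda x+tu|+\mu\qquad(x\in C,\ t\in\mathbb R),$$
where $c\in\mathbb R$ and $u\in\mathbb R^k$. Letting $t\to\pm\infty$ shows that $u\neq0$. Substitute $t=-\langle\Lambda x,u\rangle/|u|^2$. This yields (1) for $C$, with a map into the $(k-1)$-dimensional space $u^\perp$.

(iii) Since $\operatorname{pd}\mathbb R=1$, points (i) and (ii) together with Proposition 2.1(ii) give $\operatorname{pd}C=\dim L_C$. Moreover, $L_{C\times D}=L_C\times L_D$. □

**Example 3.4.** Additivity already fails for cones in $\mathbb R^3$. Let $p(x)=x_1^3+x_2^3+x_3^3$ and
$$C=\{x:p(x)=0\},\qquad D=\{x:|p(x)|\geq\varepsilon|x|^3\}.$$
Since $p$ is odd, $C$ is $1$-blocking. Since $p$ vanishes identically on no plane, compactness shows that $D$ is $1$-blocking for small $\varepsilon>0$. Each cone misses a line except at the origin, so $\operatorname{pd}C=\operatorname{pd}D=2$. The map $(x,y)\mapsto x-y$ has no nontrivial zero on $C\times D$. Hence $\operatorname{pd}(C\times D)=3$. □

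For cones, a lower bound survives without symmetry.

**Proposition 3.5.** *If $C_1,\dots,C_n$ are finitely well-positioned cones with $\operatorname{pd}C_i\geq d\geq1$, then $\operatorname{pd}(C_1\times\dots\times C_n)\geq n+d-1$.*

**Proof.** Let $C_i\subseteq V_i$, and suppose that (1) holds on the product, for the sum norm, with $k=n+d-2$. By homogeneity we can take $\mu=0$. Put $p(y,s)=|y|+s$ on $\mathbb R^k\times\mathbb R$. There are then continuous linear maps $\Lambda_i:V_i\to\mathbb R^{k+1}$ such that $\sum_i\|x_i\|\leq p(\sum_i\Lambda_ix_i)$ for all $x_i\in C_i$. The closures $Y_i$ of the sets $\Lambda_i(C_i\cap S_{V_i})$ are compact, and
$$\sum_{i=1}^nt_i\leq p\Big(\sum_{i=1}^nt_iy_i\Big)\qquad(t_i\geq0,\ y_i\in Y_i).\tag{2}$$

Let $F\subseteq\mathbb R^{k+1}$ be an $n$-dimensional subspace containing $e=(0,1)$. It is the kernel of a linear map $\Gamma$ into $\mathbb R^{d-1}$. If $0\notin\operatorname{co}(Y_i\cap F)$, some linear functional $g$ exceeds $1$ on $Y_i\cap F$. By compactness, $g(y)+\lambda|\Gamma y|\geq1$ on $Y_i$ for large $\lambda$. Composing with $\Lambda_i$ gives $\operatorname{pd}C_i\leq d-1$, against the hypothesis.

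Thus Theorem 2.2 applies in $F$ and gives a convex combination $t_0e+\sum_it_iy_i=0$. By (2), $1-t_0\leq p(-t_0e)=-t_0$, a contradiction. □

## 4. Subspaces without Cores

To realize a set function $f$, we will make each product $C_R$ meet all subspaces of codimension $f(R)-1$. The difficulty is that such a subspace may impose too many conditions on a small group of coordinates. This section shows that, for generic subspaces, rescaling the coordinates prevents this even in the limit.

Let $f$ be a monotone and subadditive set function that is positive on nonempty sets. Let $E$ be a Euclidean space with a fixed basis and $\dim E\geq f(I)$. For $\emptyset\neq R\subseteq I$, denote by $\mathcal G_R$ the Grassmannian of the subspaces of $E^R$ of codimension $f(R)-1$. For $t\in\mathbb R^R$ and $z\in E^R$, write $t\cdot z=(t_jz_j)_{j\in R}$.

Given $T\subseteq R$, let $z_T$ and $M_T$ be the projections on $E^T$ of a vector $z$ and of a subspace $M$ of $E^R$. Put
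$$\kappa_M(T)=\operatorname{codim}_{E^T}M_T.$$
This is the dimension of the space $N_T$ of the functionals that vanish on $M$ and depend only on the coordinates in $T$. Since $N_T\cap N_U=N_{T\cap U}$ and $N_T+N_U\subseteq N_{T\cup U}$, the function $\kappa_M$ is monotone and
$$\kappa_M(T\cup U)\geq\kappa_M(T)+\kappa_M(U)-\kappa_M(T\cap U).\tag{3}$$

**Definition 4.1.** A nonempty set $U\subseteq R$ is a core of $M\in\mathcal G_R$ if
$$\kappa_M(U)-\kappa_M(W)\geq f(U\setminus W)\qquad\text{for all }W\subseteq U.$$

Call $M\in\mathcal G_R$ *generic* if it is the kernel of a matrix with $f(R)-1$ rows whose maximal minors are all nonzero. When $f(R)=1$, the space $E^R$ counts as generic. Generic subspaces are dense in $\mathcal G_R$.

**Theorem 4.2.** *Let $\{M^k\}\subseteq\mathcal G_R$ be a sequence of generic subspaces. Along a subsequence, there are $t^k\in(0,\infty)^R$ such that $t^k\cdot M^k$ converges to a subspace without cores.*

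We need a lemma on regular subdivisions.

**Lemma 4.3.** *Let $X$ be a finite subset of a Euclidean space and let $\{h_k\}\subseteq\mathbb R^X$. After passing to a subsequence, there is $h\in\mathbb R^X$ with the following property. For each cell $P$ of $h$ there are affine functions $u_k$ such that $h_k-u_k$ stays bounded on $P$ and tends to $-\infty$ on $X\setminus P$.*

**Proof.** For $\emptyset\neq P\subseteq X$, let $K_P$ be the set of all $g\in\mathbb R^X$ such that, for some affine $u$, the function $g-u$ is nonpositive on $X$ and zero on $P$. Each $K_P$ is a polyhedral cone. Hence there is a finite set of linear forms $\ell$ on $\mathbb R^X$ whose signs determine membership in every $K_P$.

Pass to a subsequence along which each $\ell(h_k)$ is bounded or tends to $+\infty$ or to $-\infty$. Let $g_k$ be the orthogonal projection of $h_k$ on the common kernel of the forms that stay bounded. Then $h_k-g_k$ is bounded. Take $h=g_{k_0}$, with $k_0$ so large that each of the remaining forms has at $h$ the sign of its limit. Choose $\lambda_k\to\infty$ so slowly that, for large $k$, every form has the same sign at $g_k-\lambda_kh$ as at $h$.

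Let $P$ be a cell of $h$, and let $u$ be an affine function with $h-u$ zero on $P$ and negative on $X\setminus P$. Since $h\in K_P$, also $g_k-\lambda_kh\in K_P$ for large $k$. Let $v_k$ be corresponding affine functions, and set $u_k=v_k+\lambda_ku$. Then
$$g_k-u_k=(g_k-\lambda_kh-v_k)+\lambda_k(h-u)$$
vanishes on $P$ and tends to $-\infty$ elsewhere. □

**Proof of Theorem 4.2.** Put $r=f(R)-1$. If $r=0$, the only subspace is $E^R$, which has no core. Suppose $r\geq1$. Write $x(T)=\sum_{j\in T}x_j$, and let $X$ be the set of nonnegative integer vectors $x\in\mathbb R^R$ with $x(R)=r$. Its convex hull is a simplex.

Let $M\in\mathcal G_R$ be the kernel of a matrix $A$ with $r$ rows. The columns of $A$ fall into blocks indexed by $R$. A maximal minor has *type* $x\in X$ if it uses $x_j$ columns from block $j$, for each $j$. Let $P(M)$ be the set of types of the nonzero maximal minors. The blocks outside $T$ have rank $r-\kappa_M(T)$, and any independent set of columns extends to a basis of columns. Therefore
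$$\kappa_M(T)=\min\{x(T):x\in P(M)\}.\tag{4}$$

Fix a matrix for each $M^k$, and let $h_k(x)$ be the logarithm of the largest absolute value of its minors of type $x$. This is finite because $M^k$ is generic and $\dim E\geq r$. Passing to $t\cdot M^k$ divides block $j$ by $t_j$, and so subtracts $\sum_jx_j\log t_j$ from $h_k(x)$. Every affine function on $X$ has this form.

Take $h$ as in Lemma 4.3. For each of its finitely many cells $P$, rescale by the corresponding $u_k$ and pass to a subsequence along which the minors converge. We obtain a limit $M^P\in\mathcal G_R$ of rescalings of $M^k$ with $P(M^P)=P$.

Suppose that every $M^P$ has a core $U_P$, and label the barycenter of $P$ by some $j\in U_P$. Since
$$\kappa_{M^P}(U_P)-\kappa_{M^P}(U_P\setminus\{j\})\geq f(\{j\})>0,$$
formula (4) shows that $x_j>0$ for some $x\in P$. So the barycenter has positive $j$-th coordinate. We have thus defined a Sperner labeling of the barycentric refinement of the subdivision induced by $h$. By Sperner's lemma, some chain of cells $P_1\supseteq\dots\supseteq P_s$ carries all the labels.

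Write $\kappa_i=\kappa_{M^{P_i}}$, $U_i=U_{P_i}$ and $W_i=U_1\cup\dots\cup U_i$. Then $W_s=R$, and $\kappa_i\geq\kappa_{i-1}$ by (4). We claim that $\kappa_i(W_i)\geq f(W_i)$. For $i=1$, take $W=\emptyset$ in Definition 4.1. For $i>1$, induction and (3) give
$$\begin{aligned}\kappa_i(W_i)&\geq\kappa_i(W_{i-1})+\kappa_i(U_i)-\kappa_i(U_i\cap W_{i-1})\\&\geq f(W_{i-1})+f(U_i\setminus W_{i-1})\geq f(W_i).\end{aligned}$$
Hence $r=\kappa_s(R)\geq f(R)=r+1$. This contradiction shows that some $M^P$ has no core. □

## 5. Arbitrary Sets

We can now characterize profiles.

**Theorem 5.1.** *For a set function $f$ on a finite set $I$, the following are equivalent:*

(i) *$f$ is the profile of a family of finitely well-positioned subsets of normed spaces;*

(ii) *$f$ is monotone and subadditive;*

(iii) *$f$ is the profile of a family of countable closed subsets of a Euclidean space.*

*If, in addition, $f(S)$ depends only on $|S|$, the sets in (iii) can be taken equal.*

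Suppose that (ii) holds. If $f(\{i\})=0$, then $f(S\cup\{i\})=f(S)$ for all $S$, and we can take $C_i=\{0\}$. So we may assume that $f$ is positive on nonempty sets. Put
$$E=\prod_{\emptyset\neq S\subseteq I}\big(\mathbb R^{f(S)}\big)^S,\tag{5}$$
with its Euclidean norm. For $i\in S$, let $\Lambda_i^S:E\to\mathbb R^{f(S)}$ be the corresponding coordinate projection.

An *assignment* from $S$ to $R$ is a map $\sigma:J\to R$, with $\emptyset\neq J\subseteq S$, such that $f(\sigma(J))\leq f(S)$. Let $Z_R(\varepsilon)$ be the closed symmetric cone of all $z\in E^R$ such that
$$\Big|\sum_{i\in J}\Lambda_i^Sz_{\sigma(i)}\Big|\geq\varepsilon\max_{i\in J}|z_{\sigma(i)}|\tag{6}$$
for every $S$ and every assignment $\sigma$ from $S$ to $R$. The theorem rests on the next lemma.

**Lemma 5.2.** *For all small $\varepsilon>0$, the cone $Z_R(\varepsilon)$ is $(f(R)-1)$-blocking.*

**Proof.** Otherwise there are $M^k\in\mathcal G_R$ with $M^k\cap Z_R(1/k)=\{0\}$. This condition is open, so we can take $M^k$ generic. By Theorem 4.2, we may suppose that $t^k\cdot M^k\to M$, where $M$ has no core.

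Fix an assignment $\sigma:J\to R$ from $S$, and put $\nu_k=\min_{j\in\sigma(J)}t_j^k$. Along a subsequence, $\nu_k/t_j^k\to u_j\in[0,1]$ for each $j\in\sigma(J)$, and $U=\{j\in\sigma(J):u_j>0\}$ is nonempty. The map
$$\Phi_\sigma z=\sum_{i\in J}u_{\sigma(i)}\Lambda_i^Sz_{\sigma(i)}$$
depends only on the coordinates in $U$. Its restriction to each factor $j\in U$ is onto $\mathbb R^{f(S)}$.

Suppose that $\Phi_\sigma$ vanishes on $M$. Then the functionals $\xi\circ\Phi_\sigma$ form an $f(S)$-dimensional subspace of $N_U$ that meets $N_W$ trivially for each $W\subsetneq U$. Hence
$$\kappa_M(U)-\kappa_M(W)\geq f(S)\geq f(\sigma(J))\geq f(U\setminus W),$$
and $U$ is a core. Therefore $\Phi_\sigma$ does not vanish on $M$.

There are finitely many assignments, so one subsequence serves for all of them, and some nonzero $z\in M$ satisfies $\Phi_\sigma z\neq0$ for all $\sigma$. Choose $y^k\in M^k$ with $t^k\cdot y^k\to z$. For each $\sigma$, with the corresponding $\nu_k$,
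$$\nu_k\sum_{i\in J}\Lambda_i^Sy^k_{\sigma(i)}\to\Phi_\sigma z\neq0,$$
while the vectors $\nu_ky^k_{\sigma(i)}$ stay bounded. Thus $0\neq y^k\in Z_R(1/k)$ for large $k$, a contradiction. □

**Proof of Theorem 5.1.** Proposition 3.3(i) shows that (i) implies (ii), and (iii) trivially implies (i).

Assume (ii). Fix $\varepsilon$ so that Lemma 5.2 holds for every $R$, and write $Z_R=Z_R(\varepsilon)$. Choose sets $R_k$ and unit vectors $z^k\in Z_{R_k}$, $k\geq1$, so that every unit vector of every $Z_R$ is the limit of a subsequence with $R_k=R$. Put $\lambda_0=1$ and choose $\lambda_k$ recursively so that
$$\lambda_k|z_j^k|\geq k\lambda_{k-1}\qquad\text{whenever }z_j^k\neq0.\tag{7}$$
Define
$$C_j=\{0\}\cup\{\lambda_kz_j^k:k\geq1,\ j\in R_k\}.$$
If $f$ depends only on cardinality, replace each of these sets by their union. By (7), the sets have finitely many points in each ball, and so are closed.

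Since $Z_R\subseteq(C_R)_\infty$, Corollary 3.2(i) gives $\operatorname{pd}C_R\geq f(R)$.

For the reverse inequality, let $0\neq c\in C_S$. Write each nonzero coordinate as $c_i=\lambda_{k_i}z_{j_i}^{k_i}$, where $j_i=i$ unless we passed to the union. Let $k=\max_ik_i$ and $J=\{i:k_i=k\}$. The map $\sigma(i)=j_i$ on $J$ is an assignment from $S$ to $R_k$: either $\sigma(J)\subseteq S$, or $f$ depends only on cardinality and $|\sigma(J)|\leq|S|$.

By (7), the norm $\|c\|$ is attained in $J$, and $|c_i|\leq\lambda_{k-1}\leq\|c\|/k$ for $i\notin J$. Hence (6) gives
$$\Big|\sum_{i\in S}\Lambda_i^Sc_i\Big|\geq\Big(\varepsilon-\frac{|S|}{k}\Big)\|c\|.$$
Only finitely many $c$ have $k\leq2|S|/\varepsilon$. Proposition 3.1 thus yields $\operatorname{pd}C_S\leq f(S)$. □

## 6. Symmetric Cones

In the previous construction, different vectors $z^k$ do not interfere because they are placed at different scales. In a product of cones, their coordinates can be mixed and rescaled independently. Nevertheless, the only new restriction is the one found in Proposition 3.3(ii).

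**Theorem 6.1.** *For a set function $f$ on a finite set $I$, the following are equivalent:*

(i) *$f$ is the profile of a family of nontrivial symmetric finitely well-positioned cones in normed spaces;*

(ii) *$f$ is strictly monotone and subadditive;*

(iii) *$f$ is the profile of a family of nontrivial closed symmetric cones in a Euclidean space.*

*If, in addition, $f(S)$ depends only on $|S|$, the cones in (iii) can be taken equal.*

The proof uses three lemmas. In them, $f$ satisfies (ii) and $E$ is any Euclidean space with $\dim E\geq f(I)$. Strict monotonicity means that
$$b(S)=f(S)-|S|$$
is a monotone set function.

A *test* is a surjective linear map $\Lambda=(\Lambda_1,\dots,\Lambda_n):E\to(\mathbb R^m)^n$, with $m\geq n\geq1$. Its *slack* is $m-n$. For a linear map $\pi:\mathbb R^m\to\mathbb R^n$, write $\pi\Lambda v=(\pi\Lambda_1v,\dots,\pi\Lambda_nv)$.

**Lemma 6.2.** *If the codimension of a subspace $H\subseteq E$ does not exceed the slack of $\Lambda$, then $\pi\Lambda(H)=(\mathbb R^n)^n$ for all $\pi$ in a dense open set.*

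**Proof.** The condition says that some minor, which is a polynomial in $\pi$, is nonzero. So it is enough to find one $\pi$.

The annihilator of $\Lambda(H)$ has dimension at most $m-n$ and consists of $n$-tuples $(\xi_i)$ of functionals on $\mathbb R^m$. On any nonzero space of such tuples, the conditions $\xi_1(w)=\dots=\xi_n(w)=0$ define a proper subspace for a suitable $w\in\mathbb R^m$. After at most $m-n$ such choices, only the zero tuple is left. Let $W$ be a subspace of dimension $m-n$ containing the chosen vectors. Then $\Lambda(H)+W^n=(\mathbb R^m)^n$, and any $\pi$ with kernel $W$ will do. □

By a *pair* we mean $(M,z)$, where $M\in\mathcal G_R$ for some $R$, $z\in M$, and $z_j\neq0$ for all $j\in R$. Pairs form a finite disjoint union of manifolds. Put
$$M^z=M+\{t\cdot z:t\in\mathbb R^R\}.$$
Given a test $\Lambda$ and $T\subseteq R$, say that $\pi$ is *transversal to $(M,z)$ on $T$* if $v\mapsto(\pi\Lambda v_j)_{j\in T}$ maps $M^z$ onto $((\mathbb R^n)^n)^T$. Equivalently, the map
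$$\Psi(v,t)=(t_j\,\pi\Lambda v_j)_{j\in T},\qquad(v,t)\in M\times\mathbb R^T,\tag{8}$$
is a submersion at $(z,\mathbf 1)$. For fixed $\pi$, this is an open condition on the pair. For a fixed pair, the set of transversal $\pi$ is either empty or dense and open.

Fix a finite family $\mathcal T$ of tests. A pair is *flexible* if a transversal $\pi$ exists for each $T\subseteq R$ and each test in $\mathcal T$ of slack at least $b(T)$. Flexible pairs form an open set.

**Lemma 6.3.** *If $M\in\mathcal G_R$ has no core, then $(M,z)$ is a flexible pair for some $z$.*

**Proof.** Write $\kappa=\kappa_M$. As $\{j\}$ is not a core, $\kappa(\{j\})<f(\{j\})\leq\dim E$. Hence no coordinate vanishes identically on $M$. For $U\subseteq R$ and $z\in M$, consider the linear map
$$\theta_{U,z}:\mathbb R^U\to E^U/M_U,\qquad t\mapsto t\cdot z_U+M_U.$$
It depends linearly on $z$. We can therefore choose $z\in M$, with nonzero coordinates, at which each of these maps attains its maximal rank over $M$. The function $\rho=\kappa_{M^z}$ is monotone, and
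$$\rho(U)=\kappa(U)-\operatorname{rank}\theta_{U,z}\geq\kappa(U)-|U|.\tag{9}$$

For $j\in U$, let $H(U,j)$ be the intersection of $(M^z)_U$ with the $j$-th factor of $E^U$, regarded as a subspace of $E$. Its codimension is $\rho(U)-\rho(U\setminus\{j\})$. We claim that every nonempty $U\subseteq R$ contains some $j$ with
$$\operatorname{codim}H(U,j)\leq b(U).\tag{10}$$

Let $U$ be a minimal counterexample, and let $t\in\ker\theta_{U,z}$. The rank of $\theta_{U,y}$ is constant for $y\in M$ near $z$. So there is a smooth map $\eta$, defined near $z$ in $M$, with $\eta(z)=t$ and $\eta(y)\cdot y_U\in M_U$. Differentiating in a direction $v\in M$ gives
$$t\cdot v_U+(\eta'(z)v)\cdot z_U\in M_U.$$
It follows that multiplication by $t$ preserves $(M^z)_U$. So does multiplication by any polynomial in $t$, and hence by the indicator of any nonempty level set $U_1$ of $t$. Thus $H(U_1,j)=H(U,j)$ for $j\in U_1$. Since $b(U_1)\leq b(U)$, the set $U_1$ is also a counterexample, and so $U_1=U$.

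The kernel of $\theta_{U,z}$ therefore consists exactly of the constant vectors, and $\rho(U)=\kappa(U)-|U|+1$. Let $W\subsetneq U$. Since (10) fails at any $j\in U\setminus W$ and $\rho$ is monotone, $\rho(U)-\rho(W)\geq b(U)+1$. By (9),
$$\kappa(U)-\kappa(W)\geq\rho(U)-\rho(W)+|U\setminus W|-1\geq b(U)+|U\setminus W|\geq f(U\setminus W).$$
So $U$ is a core. This contradiction proves the claim.

We now find transversal maps by induction on $|T|$, the case $T=\emptyset$ being trivial. Let $\Lambda$ have slack at least $b(T)$, and let $j\in T$ satisfy (10) for $U=T$. By induction and Lemma 6.2, some $\pi$ is transversal on $T\setminus\{j\}$ and satisfies $\pi\Lambda(H(T,j))=(\mathbb R^n)^n$. Such a $\pi$ is transversal on $T$. □

The next lemma uses flexibility to remove linear dependences. Consider finitely many nonempty sets $R_\tau\subseteq I$ and a test with $n$ components. A list $(\tau_i,j_i)_{i=1}^n$, with $j_i\in R_{\tau_i}$ and repetitions allowed, is *admissible* for the test if each of the sets
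$$T_\tau=\{j_i:\tau_i=\tau\}$$
has $b(T_\tau)$ at most equal to the slack.

**Lemma 6.4.** *Let $\mathcal K$ be a compact set of flexible pairs, and let $G\subseteq E\setminus\{0\}$ be an open set containing all the coordinates $z_j$ of these pairs. There are finitely many sets $R_\tau$, and nonempty compact sets $A_{\tau j}\subseteq G$ for $j\in R_\tau$, such that:*

(i) *if $(M,z)\in\mathcal K$ and $M\in\mathcal G_R$, then $M$ meets $\prod_{j\in R}A_{\tau j}$ for some $\tau$ with $R_\tau=R$;*

(ii) *if $(\tau_i,j_i)_{i=1}^n$ is admissible for $\Lambda\in\mathcal T$, then $\Lambda_1v_1,\dots,\Lambda_nv_n$ are linearly independent for all $v_i\in A_{\tau_ij_i}$.*

**Proof.** *Step 1.* Consider a test in $\mathcal T$ with $n$ components and $q\leq n$ pairs in $\mathcal K$. For each pair choose a set $T$ of its coordinates, with $b(T)$ at most the slack. A finite intersection of dense open sets is nonempty, so a single $\pi$ is transversal to all $q$ pairs on the chosen sets. It remains so for nearby pairs.

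As $\pi$ varies we obtain open covers of compact sets of $q$-tuples. There is one cover for each choice of the test, of $q$, and of the sets $R$ and $T$ of each pair, hence finitely many. Write $\mathcal K$ as a finite union of nonempty compact sets $\mathcal K_\tau$, each with a single coordinate set $R_\tau$, whose diameters are below the Lebesgue numbers of all these covers.

For each test and each admissible list we can then fix a map $\pi$ that, for every $\tau$, is transversal on $T_\tau$ to all the pairs in $\mathcal K_\tau$. There are finitely many lists, so these properties persist on open neighborhoods $\mathcal O_\tau$ of the sets $\mathcal K_\tau$.

*Step 2.* Let $\mathcal M_\tau$ be the compact set of the subspaces that occur in $\mathcal K_\tau$. Given open sets $G_{\tau j}\subseteq G$, a *witness* for $M\in\mathcal M_\tau$ is a vector $z\in M\cap\prod_jG_{\tau j}$ with $(M,z)\in\mathcal O_\tau$. When all $G_{\tau j}=G$, every $M\in\mathcal M_\tau$ has a witness. We will shrink these open sets, treating one test and one admissible list at a time, so that witnesses continue to exist.

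Let $\pi$ be the map fixed for the current list. Choose countable dense sets $Q_1,\dots,Q_n\subseteq\mathbb R^n$ such that $q_1,\dots,q_n$ are independent whenever $q_i\in Q_i$. This can be done by choosing the points one at a time, each outside every proper subspace spanned by earlier points.

Let $T_\tau\neq\emptyset$, and let $z$ be a witness for $M\in\mathcal M_\tau$. The map (8), with $T=T_\tau$, is a submersion at $(z,\mathbf 1)$. Hence there is $(z',t')$ arbitrarily near $(z,\mathbf 1)$ with
$$y=\Psi(z',t')\in(Q_1\times\dots\times Q_n)^{T_\tau}.$$
We take it so near that $z'$ is a witness, $t'$ has positive coordinates, and $\Psi$ is a submersion at $(z',t')$. By the implicit function theorem, for every $M'\in\mathcal M_\tau$ near $M$ the equation $\Psi(v,t)=y$, with the *same* $y$, has a solution in which $v$ is a witness for $M'$ and $t$ has positive coordinates.

By compactness, finitely many values $y$ suffice. So there are finite sets $B_i\subseteq Q_i$ such that, for every $\tau$, every $M\in\mathcal M_\tau$ has a witness $v$ with
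$$\pi\Lambda_iv_j\in(0,\infty)B_i\qquad(1\leq i\leq n,\ j\in T_\tau).$$
Since the $B_i$ are finite, they have open neighborhoods $O_i$ such that any vectors $o_1\in O_1,\dots,o_n\in O_n$ are independent. For each $\tau$ and each $j\in T_\tau$, replace $G_{\tau j}$ by the open set
$$\{v\in G_{\tau j}:\pi\Lambda_iv\in(0,\infty)O_i\text{ for all }i\}.$$
Witnesses still exist. If $v_i\in G_{\tau_ij_i}$ for each $i$, the vectors $\pi\Lambda_iv_i$ are now independent, and so are the vectors $\Lambda_iv_i$. Later shrinkings preserve this property. After finitely many steps it holds for all tests and all admissible lists.

*Step 3.* Given a witness $z$ for $M\in\mathcal M_\tau$, take compact neighborhoods of its coordinates inside the final sets $G_{\tau j}$. Their product meets all the subspaces near $M$. Finitely many such products thus serve for all of $\mathcal M_\tau$. Let $A_{\tau j}$ be the union of their $j$-th factors. □

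**Proof of Theorem 6.1.** A nontrivial symmetric cone contains a line, so (i) implies (ii) by Proposition 3.3. Trivially, (iii) implies (i).

Assume (ii). Let $E$ be the space (5), and let $\mathcal T$ consist of the tests $(\Lambda_i^S)_{i\in S}$, whose slacks are $b(S)$. We claim that there is a compact set $\mathcal K$ of flexible pairs such that, for every $R$, each generic $M\in\mathcal G_R$ has a rescaling $t\cdot M$, with $t\in(0,\infty)^R$, that occurs in $\mathcal K$.

Exhaust the open set of flexible pairs by increasing compact sets $\mathcal K^k$ whose interiors cover it. If the claim fails, then for some $R$ and infinitely many $k$ there is a generic $M^k\in\mathcal G_R$ with no rescaling in $\mathcal K^k$. By Theorem 4.2 and Lemma 6.3, along a subsequence $t^k\cdot M^k\to M$, where $(M,z)$ is flexible for some $z$. Choose $z^k\in t^k\cdot M^k$ with $z^k\to z$. Then $(t^k\cdot M^k,z^k)\in\mathcal K^k$ for large $k$, a contradiction.

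Apply Lemma 6.4 to $\mathcal K$, with $G=E\setminus\{0\}$, and put
$$C_j=\bigcup_{\tau:\,j\in R_\tau}\mathbb RA_{\tau j}.$$
These are nontrivial closed symmetric cones. If $f$ depends only on cardinality, replace each of them by their union.

The cone $C_R$ is invariant under rescalings. By Lemma 6.4(i), it therefore has a nonzero point in every generic $M\in\mathcal G_R$. Being closed, it has one in every $M\in\mathcal G_R$. Corollary 3.2(i) gives $\operatorname{pd}C_R\geq f(R)$.

Finally, let $c\in C_S$. Write $c_i=s_iv_i$, with $s_i\in\mathbb R$ and $v_i\in A_{\tau_ij_i}$, where $j_i=i$ unless we passed to the union. The list $(\tau_i,j_i)_{i\in S}$ is admissible for $(\Lambda_i^S)_{i\in S}$: either $T_\tau\subseteq S$, or $b$ depends only on cardinality and $|T_\tau|\leq|S|$. By Lemma 6.4(ii), the equality $\sum_{i\in S}\Lambda_i^Sc_i=0$ forces all $s_i=0$. Corollary 3.2(ii) gives $\operatorname{pd}C_S\leq f(S)$. □

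## 7. Applications

### 7.1. Finite Powers

The two characterizations determine the possible plastering dimensions of a power.

**Corollary 7.1.** *Let $n,d\geq1$, and let $C$ range over the finitely well-positioned sets with $\operatorname{pd}C=d$.*

(i) *The values of $\operatorname{pd}C^n$ are exactly the integers from $d$ to $nd$.*

(ii) *If $C$ is required to be a cone, the values are exactly the integers from $n+d-1$ to $nd$. All are attained by closed symmetric cones in Euclidean spaces.*

**Proof.** The bounds follow from Propositions 3.3 and 3.5. Let $q$ be an integer in the stated range and $|I|=n$. In case (i), apply Theorem 5.1 to $f(S)=\min\{d|S|,\,q\}$. In case (ii), apply Theorem 6.1 to $f(S)=\min\{d|S|,\,q-n+|S|\}$. Both functions are concave in $|S|$ and vanish at the empty set, so they are subadditive. The first is monotone and the second is strictly monotone. □

### 7.2. Cones of Least Growth

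The cones in Corollary 7.1 depend on $n$. In an infinite dimensional Banach space, one cone attains the lower bound for all $n$.

**Theorem 7.2.** *Let $V$ be an infinite dimensional Banach space and $d\geq1$. There is a closed symmetric cone $C\subseteq V$, with $C\cap S_V$ norm compact, such that*
$$\operatorname{pd}C^n=n+d-1\qquad\text{for all }n\geq1.$$

**Proof.** We construct finite dimensional subspaces $E_0\subseteq E_1\subseteq\cdots$ of $V$, numbers $\delta_n>0$, and compact sets $A_n\subseteq E_n\cap S_V$ that are $(d-1)$-blocking in $E_n$. Such a set is also $(d-1)$-blocking in every larger space. Start with $\dim E_0=d$, $A_0=E_0\cap S_V$ and $\delta_0=1$.

For $n\geq1$, choose $E_n\supseteq E_{n-1}$ of dimension at least $n(n+d-1)$, and a test $\Lambda^n:E_n\to(\mathbb R^{n+d-1})^n$. We use Section 6 with $I$ a singleton, $f(I)=d$, $\mathcal T=\{\Lambda^n\}$ and any Euclidean structure on $E_n$. The slack is $d-1=b(I)$. Hence all lists are admissible and, by Lemma 6.2, all pairs are flexible. Apply Lemma 6.4 to
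$$\mathcal K=\{(M,z):M\in\mathcal G_I,\ z\in M\cap A_{n-1}\}$$
and
$$G=\{v\in E_n\setminus\{0\}:\operatorname{dist}(v/\|v\|,A_{n-1})<\delta_{n-1}\}.$$
Let $A_n$ be the radial projection on $S_V$ of the union of the resulting compact sets. It is $(d-1)$-blocking in $E_n$, and $\Lambda_1^nv_1,\dots,\Lambda_n^nv_n$ are independent for all $v_1,\dots,v_n\in A_n$.

Extend $\Lambda^n$ to a continuous linear map on $V$. By compactness, there is $\delta_n\in(0,\delta_{n-1}/2]$ such that this independence persists for all $v_1,\dots,v_n$ in
$$F_n=\{v\in S_V:\operatorname{dist}(v,A_n)\leq2\delta_n\}.$$
This completes the induction.

Since $2\delta_n+\delta_{n-1}\leq2\delta_{n-1}$, the closed sets $F_n$ decrease. Since $\delta_n\to0$, any sequence with $v_n\in F_n$ is totally bounded, and so has a subsequence converging to a point of $A=\bigcap_nF_n$. In particular, $A$ is compact. If $M$ is a closed subspace of codimension at most $d-1$, choosing $v_n\in M\cap A_n$ shows that $M$ meets $A$.

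Put $C=\mathbb RA$. For each $n$, the map $c\mapsto\sum_i\Lambda_i^nc_i$ has no nontrivial zero on $C^n$. By Corollary 3.2, $\operatorname{pd}C^n\leq n+d-1$ and $\operatorname{pd}C\geq d$. Repeated use of Proposition 3.3(ii) gives equality. □

**Remark 7.3.** (a) The sets $\Lambda_i^n(A_n)$ give a purely geometric statement. For all $m\geq n\geq1$ there are compact sets $Y_1,\dots,Y_n\subseteq\mathbb R^m$, each meeting every $n$-dimensional subspace, such that $y_1,\dots,y_n$ are linearly independent for every choice of $y_i\in Y_i$.

(b) Two related questions are not settled here. We have not characterized the profiles of cones without symmetry, which must satisfy Propositions 3.3(i) and 3.5. Also, Theorems 5.1 and 6.1 determine all the finite initial segments of the sequences $(\operatorname{pd}C^n)_{n\geq1}$, for arbitrary sets and for nontrivial symmetric cones, but they do not say which infinite sequences occur.
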